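# Solving Parametric Families of Affine Kolmogorov PDEs to Relative Accuracy Where Monte Carlo Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parametric families of Kolmogorov partial differential equations (PDEs) with arbitrary affine-linear coefficients and polynomially growing initial conditions. We prove that one ReLU network approximates the whole family uniformly, with error $\varepsilon$ relative to the natural scale of the solution. Its size is polynomial in the dimension, in $1/\varepsilon$, in the size of the coefficients and in the time horizon. No monotonicity or ellipticity is assumed. We then examine the basket put family of Berner, Dablander and Grohs in dimension $d$, keeping their parameter ranges and their error measure. Their Feynman–Kac regression needs exponentially many samples on this family. A different choice of labels, computable in polynomial time, reduces this number to a polynomial. Finally, we show that relative accuracy for puts at every parameter is NP-hard.

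## 1 Introduction

We study the Kolmogorov PDEs
$$
\partial_t u_\gamma=\tfrac12\operatorname{Trace}\big(\sigma_\gamma\sigma_\gamma^*\nabla_x^2u_\gamma\big)+\langle\mu_\gamma,\nabla_xu_\gamma\rangle,\qquad u_\gamma(x,0)=\varphi_\gamma(x),
$$
on $\mathbb R^d$, with coefficients
$$
\sigma_\gamma(x)=[\gamma_{\sigma,1}x|\dots|\gamma_{\sigma,d}x]+\gamma_{\sigma,d+1},\qquad \mu_\gamma(x)=\gamma_{\mu,1}x+\gamma_{\mu,2}.
$$
The parameter $\gamma=(\gamma_\sigma,\gamma_\mu,\gamma_\varphi)$ ranges over a box $D$. For $\lambda=(\gamma,x,t)$ in $\mathcal Q=D\times[v,w]^d\times[0,T]$, let $S_\lambda$ be the value at time $t$ of the solution of $dS=\mu_\gamma(S)\,dt+\sigma_\gamma(S)\,dB$ started at $x$. By the Feynman–Kac formula, the *parametric solution map* is
$$
\bar u(\lambda):=u_\gamma(x,t)=\mathbb E[\varphi_\gamma(S_\lambda)].
$$

Berner, Dablander and Grohs [3], building on [2], learn $\bar u$ by least squares from samples of $(\Lambda,\varphi_\Gamma(S_\Lambda))$, where $\Lambda=(\Gamma,X,\mathcal T)$ is uniform on $\mathcal Q$. They evaluate a network $\Phi$ by
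$$
\operatorname{err}(\Phi)=\mathbb E\Big[\frac{|\Phi(\Lambda)-\bar u(\Lambda)|}{1+|\bar u(\Lambda)|}\Big].
$$
We write $\operatorname{err}_1$ for the same expectation with the integrand truncated at $1$.

They prove that the curse of dimensionality is absent for two heat equations with explicit solutions. Their only example without an explicit solution is a basket put with general affine coefficients, which they treat numerically for $d=3$. This leaves two questions. Can networks of polynomial size represent general affine families? Does the training data suffice to find such networks?

### 1.1 PDEs and Deep Learning: Related Work

General approximation theorems for Kolmogorov PDEs let the network emulate a Monte Carlo average [4, 11, 12, 15, 16]. They need growth or Lipschitz bounds that are uniform in $d$, because these bounds enter exponentially through Gronwall's lemma. Reisinger and Zhang [21] allow polynomially large Lipschitz constants, but require a monotonicity condition that is uniform in $d$. The faster rates in [8] use the product structure of independent assets. On a cube of parameters such as the one in [3], the Lipschitz constant of $\sigma_\gamma$ has order $d^{3/2}$, and none of these results gives a polynomial bound.

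Moments of products of random matrices are known to be dominated by rare events. Vanneste [24] proposed a resampling heuristic for them, and Morris [18] treats positive and dominated matrices. Norms adapted to the mean growth of such products appear in [20].

We use several existing tools and claim no novelty for them:

- Our backward pass iterates the $\ell^p$ row sampling theorem of [7]; see also [6, 23]. Compressing after each factor of a product is a known device in approximate counting [9].
- Our forward pass is an approximate Doob transform, as in [14].
- The passage from algorithms to networks combines ideas from [1, 17, 25].

### 1.2 Novel Contribution

We answer the first question positively for all affine coefficients, with the error measured against a moment of $S_\lambda$ (Theorem 5). For two-sided payoffs, such as straddles and norms, this controls the relative error of [3] at every point of $\mathcal Q$. The main analytic ingredient is a discretization estimate without a Gronwall factor (Theorem 1). It holds because the diffusion matrices are polynomially bounded in the norm defined by the future of the process, even when that norm is exponentially ill-conditioned.

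The answer to the second question is negative, already for the basket put family of [3]. Its labels are at most $e^{Cd^2}$ with overwhelming probability, while their mean is at least $e^{cd^{17/8}t}$ (Theorems 3 and 4). The same family can nevertheless be approximated and learned at polynomial network and sample size (Theorem 6). Theorem 7 shows that relative accuracy for puts cannot hold at all parameters unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

## 2 Algorithm

Throughout, $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm. Integers $p,\kappa\ge1$ are fixed. Positive constants $c,C$ depend only on $p$ and $\kappa$ and may change from line to line.

**Assumptions.** Let $L\ge2$ be an integer. The box $\mathcal Q$ lies in $[-L,L]^q$, where $d\le q\le L$. The initial condition is $\varphi_\gamma(x)=g(\gamma,Px)$, where $P\in[-L,L]^{l\times d}$ and $l\le L$. The entries of $P$ and the endpoints defining $\mathcal Q$ are rationals of bit length at most $L$. Moreover:

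1. $|g(\gamma,0)|\le L$.
2. $|g(\gamma,y)-g(\gamma,y')|\le L\|y-y'\|(1+\|y\|+\|y'\|)^{p-1}$.
3. $|g(\gamma,y)-g(\gamma',y)|\le L\|\gamma-\gamma'\|(1+\|y\|)^p$.
4. A given program of length at most $L^\kappa$ evaluates $g$ at rational arguments of bit length at most $r$, with error $2^{-r}$, in time $(Lr)^\kappa$.

We measure errors against the *scale*
$$
m(\lambda)=1+\mathbb E\|PS_\lambda\|^p .
$$
For a basket option, $p=1$ and $PS_\lambda$ is the value of the basket.

Put $n=d+1$ and $z_0=(x,1)$. After rescaling $[0,t]$ to $[0,1]$, the vector $(S_\lambda,1)$ has the law of $G_1z_0$, where
$$
dG_u=A_0G_u\,du+\sum_{i=1}^dA_iG_u\,dB^i_u,\qquad G_0=I. \tag{1}
$$
The matrices $A_i\in\mathbb R^{n\times n}$ depend on $(\gamma,t)$ and have a vanishing last row. The algorithm has three steps.

**Discretization.** Let $\tau_j=(1-\theta)^j$. For $0\le j<J$, divide the block $[1-\tau_j,1-\tau_{j+1}]$ into $M$ equal steps. On a step of length $h$, multiply from the left by
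$$
e^{hA_0}\prod_{i=1}^d\Big(I+\sqrt h\,\chi\big(\Delta B^i/\sqrt h\big)A_i\Big).
$$
To define $\chi$, split $\mathbb R$ into an even number $R$ of intervals of equal Gaussian mass, and map each interval to its endpoint nearest to zero. The last interval $[1-\tau_J,1]$ is ignored. Call the resulting matrix $\hat G$.

**Theorem 1 (Discretization).** *For every $K\ge2$ one can choose $\theta$ and $J,M,R\le K^C$ with the following property. Let $n,d\le K$, let $\|A_i\|\le K$ for all $i$, and let $N$ be any norm with $e^{-K}\|\cdot\|\le N\le e^K\|\cdot\|$. Then*
$$
\|N(\hat Gz-G_1z)\|_{L^p}\le K^{-1}\,\|N(G_1z)\|_{L^p}\qquad\text{for all }z\in\mathbb R^n .
$$

The usual analysis gives an error $e^{CK^3}M^{-1/2}$. A higher order cannot compensate for the exponential factor, since schemes based on Brownian increments have strong order at most $1/2$ in general [5].

**Backward pass.** Write $\hat G=H_k\cdots H_1$, where the $H_j$ are independent and each is uniform on a list of $R$ matrices. Call a function $F(z)=\sum_aw_a|\langle b_a,z\rangle|^p$ with $w_a\ge0$ a *ridge sum*. For an exponentially small $\vartheta>0$, start from
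$$
F_k(x,x_n)=N(x,x_n)^p:=|x_n|^p+\sum_{a\le l}|(Px)_a|^p+\vartheta^p\sum_{a\le d}|x_a|^p. \tag{2}
$$
Given $F_j$, form the ridge sum $\tilde F_{j-1}(z)=\mathbb E F_j(H_jz)$. Compress it by row sampling to a ridge sum $F_{j-1}$ with polynomially many terms such that
$$
e^{-1/k}\tilde F_{j-1}\le F_{j-1}\le e^{1/k}\tilde F_{j-1}. \tag{3}
$$

**Forward pass.** Given $z_{j-1}$, choose the entry $H$ of the $j$-th list with probability $F_j(Hz_{j-1})/(R\tilde F_{j-1}(z_{j-1}))$, and put $z_j=Hz_{j-1}$. With $z_k=(\hat S,1)$, the *tilted label* is
$$
Y=\varphi_\gamma(\hat S)\prod_{j=1}^k\frac{\tilde F_{j-1}(z_{j-1})}{F_j(z_j)}. \tag{4}
$$
Averaging these labels gives the following result.

**Theorem 2 (Tilted Labels).** *Under the Assumptions, a randomized algorithm receives a rational $\lambda\in\mathcal Q$, $\varepsilon\in(0,1/2)$ and $r\in\mathbb N$, and returns $\tilde u$ with*
$$
\mathbb P\big[\bar u(\lambda)-\varepsilon m(\lambda)\le\tilde u\le\bar u(\lambda)\big]\ge1-2^{-r}.
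$$
*Its running time is polynomial in $L$, $1/\varepsilon$, $r$ and the bit length of $\lambda$.*

## 3 Basket Put Option

The *basket family* in dimension $d$ is given by
$$
\varphi_\gamma(x)=\max\Big\{\gamma_\varphi-\frac1d\sum_{i=1}^dx_i,\,0\Big\},\qquad\gamma_\varphi\in[10,12],\quad x\in[9,10]^d,\quad t\in[0,1],
$$
with all entries of $\gamma_\sigma$ and $\gamma_\mu$ in $[0.1,0.6]$. For $d=3$ this is the experiment in [3, Section 3.2]. We keep the ranges fixed as $d$ grows, as [3] does in its dimension study for the heat equation. Here $p=1$ and $P=d^{-1}(1,\dots,1)$.

**Theorem 3 (Growth).** *There are $c_*,C_*>0$ such that, for all large $d$, the following holds for $\gamma$ outside a set of probability $e^{-c_*d}$ and for all $x,t$:*

- *(a) $\mathbb P[\varphi_\gamma(S_\lambda)>e^{C_*d^2}]\le e^{-d^2}$.*
- *(b) $\bar u(\lambda)\ge\exp(c_*d^{17/8}t)$ if $t\ge1/d$.*
- *(c) $m(\lambda)\le31\,(1+\bar u(\lambda))$.*

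The price is therefore carried by paths that a sample of subexponential size does not contain. This has consequences even if the SDE is simulated exactly.

**Theorem 4 (Curse of Dimensionality for Feynman–Kac Labels).** *Consider $s\le e^{c_*d/2}$ independent samples of $(\Lambda,\varphi_\Gamma(S_\Lambda))$, and let $d\to\infty$.*

- *(a) Every rule that maps such samples to a function $\hat\Phi$ has $\mathbb E\operatorname{err}_1(\hat\Phi)\ge\frac12-o(1)$ for at least one of the two initial conditions $\varphi_\gamma$ and $\min\{\varphi_\gamma,e^{C_*d^2}\}$.*
- *(b) Let $\mathcal H\ni0$ be a class of ReLU networks with a common architecture and $o(\sqrt s)$ parameters. For the put itself, with probability $1-o(1)$, every least-squares minimizer $\hat\Phi$ in $\mathcal H$ has $\operatorname{err}_1(\hat\Phi)\ge1-o(1)$.*

This does not affect the theorems of [3] on heat equations. It shows that they do not extend to the affine class for which the method was designed.

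## 4 Theoretical Guarantees

**Theorem 5 (Approximation).** *Under the Assumptions, for every $\varepsilon\in(0,1/2)$ there is a ReLU network $\Phi$ with*
$$
\bar u(\lambda)-\varepsilon m(\lambda)\le\Phi(\lambda)\le\bar u(\lambda)\qquad\text{for all }\lambda\in\mathcal Q.
$$
*It has at most $(L/\varepsilon)^C$ parameters, each bounded by $2^{(L/\varepsilon)^C}$. A randomized algorithm constructs it in time $(L/\varepsilon)^C$, with failure probability at most $2^{-L}$.*

Suppose that $g\ge0$ and $1+\|y\|^p\le L(1+g(\gamma,y))$, as for a basket straddle. Then $m\le L(1+\bar u)$. Applying the theorem with $\varepsilon/L$ gives $\sup_{\mathcal Q}|\Phi-\bar u|/(1+\bar u)\le\varepsilon$, however large or degenerate the coefficients are. For the put, Theorem 3(c) replaces this comparison.

**Theorem 6 (Approximation and Generalization for the Basket Family).** *Let $d\in\mathbb N$ and $\varepsilon,\rho\in(0,1/2)$. There are a fully connected ReLU architecture with at most $(d/\varepsilon)^C$ parameters and a parameter bound $2^{(d/\varepsilon)^C}$ whose hypothesis space $\mathcal H$ has the following properties.*

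- *(a) Some $\Phi\in\mathcal H$ has $\operatorname{err}(\Phi)\le\varepsilon$. It can be constructed in randomized polynomial time.*
- *(b) For independent uniform inputs $\Lambda_i$ one can compute labels $Y_i\ge0$, each in time $(d/\varepsilon)^C$, with the following property. If $s\ge(d/\varepsilon)^{C'}\log(1/\rho)$ for an absolute constant $C'$, then with probability at least $1-\rho$ every minimizer $\hat\Phi\in\mathcal H$ of*
$$
\frac1s\sum_{i=1}^s\min\Big\{1,\frac{|\Phi(\Lambda_i)-Y_i|}{1+Y_i}\Big\}
$$
*satisfies $\operatorname{err}_1(\hat\Phi)\le\varepsilon$.*

In general, the scale $m$ in Theorem 5 cannot be replaced by $1+|\bar u|$.

**Theorem 7 (Hardness).** *Consider the basket put with all entries of $\gamma$ in $[-d,d]$, with $x\in[-1,1]^d$ and $t\in[0,1]$. Suppose that for every $d$ some ReLU network with $d^{O(1)}$ parameters, bounded by $2^{d^{O(1)}}$, satisfies $|\Phi-\bar u|\le\frac12(1+\bar u)$ everywhere. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

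## 5 Conclusion

Deep networks overcome the curse of dimensionality for affine Kolmogorov PDEs well beyond the range in which plain Monte Carlo sampling works. Outside that range, the standard labels can miss almost all of the solution, while tilted labels recover it.

The polynomial exponents obtained here are large, and we report no experiments. Our networks come from an explicit construction or from exact empirical risk minimization. Whether stochastic gradient descent finds them remains open.

## Broader Impact

Theorem 4 describes a failure that validation on simulated payoffs cannot detect, because the validation data miss the same rare paths as the training data. Users of learned pricing models should check for this when volatilities are large or horizons are long.

## A Appendix

### A.1 Discretization

We first record a form of Markov's polynomial inequality in which an exponential a priori bound enters only through its logarithm.

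**Lemma A.1.** *Let $F(\zeta)=\sum_jc_j\zeta^j$ take values in a real Banach space, with $\|c_j\|\le e^\Theta2^{-j}$ and $\Theta\ge1$. If $\|F\|\le1$ on $[0,1]$, then $\|F'\|\le C\Theta^2$ on $[0,1]$.*

*Proof.* Truncate the series at degree $\nu=\lceil C\Theta\rceil$. The tail and its derivative have norm at most $1$ on $[0,1]$. The truncated series thus has norm at most $2$. Markov's inequality, applied after composing with linear functionals of norm one, bounds its derivative by $4\nu^2$. ∎

**Proof of Theorem 1.** For $\tau\in[0,1]$ define the norm
$$
f_\tau(z)=\|N(G_\tau z)\|_{L^p}.
$$
By independence of increments,
$$
\|f_{\tau-u}(G_uz)\|_{L^p}=f_\tau(z),\qquad 0\le u\le\tau. \tag{5}
$$
For $\varrho\in\mathbb C$, let $G(\varrho)$ be the time-one solution of (1) with coefficients $\varrho^2A_0$ and $\varrho A_i$. Its Picard iterates are polynomials in $\varrho$ and converge locally uniformly in $L^{2p}$. Hence $G(\varrho)$ is entire, and Gronwall's lemma gives $\|G(\varrho)z\|_{L^{2p}}\le e^{CK^3}\|z\|$ for $|\varrho|\le2$. For real $\varrho$ it has the law of $G_{\varrho^2}$. Since $\mathbb EG_\tau=e^{\tau A_0}$, Jensen's inequality gives the lower bound in
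$$
e^{-2K}\|z\|\le f_\tau(z)\le e^{CK^3}\|z\|. \tag{6}
$$
We apply Lemma A.1 three times. In each case, after normalization, Cauchy's estimates on $|\zeta|\le2$ and (6) allow the choice $\Theta=CK^3$.

*Step 1: the diffusion matrices are bounded in $f_\tau$.* Let $\tilde G$ be an independent copy of $G$, driven by $\tilde B$, and set
$$
F(\zeta)=G\big(\sqrt{\tau-\varrho^2}\big)\,\tilde G(\varrho)z,\qquad\varrho=\sqrt\tau\,\zeta/4 .
$$
By (5), $\|N(F(\zeta))\|_{L^p}=f_\tau(z)$ on $[0,1]$. Moreover,
$$
F'(0)=\frac{\sqrt\tau}4\,G(\sqrt\tau)\sum_{i=1}^d\tilde B^i_1A_iz .
$$
Apply Lemma A.1, and then Jensen's inequality conditionally on $G$ and $\tilde B_1^i$. This gives
$$
f_\tau(A_iz)\le CK^6\tau^{-1/2}f_\tau(z),\qquad 1\le i\le d. \tag{7}
$$

*Step 2: the norms change slowly along the drift.* Put $f_{\tau,u}(z)=f_{\tau-u}(e^{uA_0}z)$. By (5) and Jensen's inequality, $f_{\tau,u}\le f_\tau$. Apply Lemma A.1 to
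$$
F(\zeta)=G(\sqrt{\tau-u})\,e^{uA_0}z,\qquad u=\tau\zeta/4 .
$$
This gives $f_{\tau,u}\ge(1-CK^6u/\tau)f_\tau$ for $u\le\tau/4$. Choose $\theta=cK^{-15}$ with $c$ small, and put $\Delta=\theta\tau$. Then
$$
\tfrac12f_\tau\le f_{\tau,u}\le f_\tau,\qquad0\le u\le\Delta. \tag{8}
$$
Let $A_i(u)=e^{-uA_0}A_ie^{uA_0}$. By (7) and (8),
$$
f_\tau(A_i(u)z)\le2f_{\tau-u}(A_ie^{uA_0}z)\le CK^6\tau^{-1/2}f_\tau(z).
$$
John's theorem gives a Euclidean norm $|\cdot|_*$ with $|z|_*\le f_\tau(z)\le\sqrt n\,|z|_*$. In its operator norm, for $u,u'\in[0,\Delta]$,
$$
K\sqrt\Delta\,|A_i(u)|_*\le1,\qquad K\sqrt\Delta\,|A_i(u)-A_i(u')|_*\le CK^6\frac{|u-u'|}\Delta. \tag{9}
$$
The first bound follows from the choice of $\theta$. The second follows from the first by Lemma A.1, applied to $\zeta\mapsto K\sqrt\Delta A_i(\Delta\zeta)$.

*Step 3: one block.* Consider a block of length $\Delta$ that starts with remaining time $\tau$, and let $h=\Delta/M$. Its exact and approximate transition matrices are $e^{\Delta A_0}U_{M-1}\cdots U_0$ and $e^{\Delta A_0}\hat U_{M-1}\cdots\hat U_0$. Here $U_j$ is the transition matrix of $dU=\sum_iA_i(u)U\,dB^i$ on $[jh,(j+1)h]$, and
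$$
\hat U_j=\prod_{i=1}^d\big(I+\sqrt h\,\chi(\xi_{ij})A_i(jh)\big),
$$
where the $\xi_{ij}$ are the normalized Brownian increments. Both matrices have mean $I$.

For a standard Gaussian $\xi$ we have $|\chi(\xi)|\le|\xi|$ and $\mathbb E|\chi(\xi)-\xi|\le CR^{-1/2}$. By interpolation we may choose $R\le(2M)^C$ with $\|\chi(\xi)-\xi\|_{L^{2p}}\le M^{-1/2}$.

Write $[X]=\|\,|X|_*\|_{L^{2p}}$ for a random vector $X$. By (9), $\sqrt h\,|A_i(u)|_*\le d^{-1}M^{-1/2}$. Compare both $U_j$ and $\hat U_j$ with $I+\sqrt h\sum_i\xi_{ij}A_i(jh)$. For $U_j$ use (9) and the Burkholder–Davis–Gundy inequality in Hilbert space, and for $\hat U_j$ expand the product. This gives
$$
[(U_j-I)z]+[(\hat U_j-I)z]\le CM^{-1/2}|z|_*,\qquad[(\hat U_j-U_j)z]\le CK^6M^{-1}|z|_* .
$$
Let $X_j=U_{j-1}\cdots U_0z$ and $D_j=\hat U_{j-1}\cdots\hat U_0z-X_j$. Both are martingales, and $D_{j+1}-D_j=(\hat U_j-I)D_j+(\hat U_j-U_j)X_j$. Burkholder's inequality and the discrete Gronwall lemma first give $[X_j]\le C|z|_*$. In the same way,
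$$
[D_j]^2\le C\sum_{j'<j}\big(M^{-1}[D_{j'}]^2+K^{12}M^{-2}|z|_*^2\big),
$$
and so $[D_M]\le CK^6M^{-1/2}|z|_*$. By (8),
$$
\|f_{\tau-\Delta}(e^{\Delta A_0}D_M)\|_{L^p}\le\eta f_\tau(z),\qquad\eta=CK^7M^{-1/2}. \tag{10}
$$

*Step 4: all blocks.* Let $\Xi_j$ be obtained from $z$ by applying the scheme on the first $j$ blocks and the exact flow afterwards. Conditioning on the first $j$ blocks, (10) gives
$$
\|N(\Xi_{j+1}-\Xi_j)\|_{L^p}\le\eta\,\|N(\Xi_j)\|_{L^p}.
$$
By (6), omitting the last interval causes an error of at most $e^{CK^3}\sqrt{\tau_J}\,\|N(\Xi_J)\|_{L^p}$. Choose $J\le CK^{18}$ so that this factor is at most $1/(4K)$. Then choose $M$ so that $\eta\le1/(4KJ)$. The total relative error is at most $e^{1/(2K)}-1\le1/K$. ∎

### A.2 Labels and Networks

We use the following form of [7, Theorems 4 and 5].

**Row sampling.** *Given a ridge sum $\tilde F$ on $\mathbb R^n$ with rational data and $\eta,\rho\in(0,1/7)$, a randomized polynomial-time algorithm keeps some of its terms and divides each by its sampling probability. With probability at least $1-\rho$, the result $F$ has at most $(n\log(1/\rho)/\eta)^C$ terms and satisfies $e^{-\eta}\tilde F\le F\le e^\eta\tilde F$ on $\mathbb R^n$.*

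The probabilities come from an ellipsoidal rounding of $\{\tilde F\le1\}$, which takes polynomial time in the bit model [13, Section 4.6]. The theorem only requires lower bounds on them. We round them up to powers of two that are at least the reciprocal of the number of terms. Bit lengths then grow only additively during the backward pass.

**Proof of Theorem 2.** Let $\Pi$ denote quantities of the form $L^C$, independent of $K$ and $\varepsilon$. We have $\|A_i\|\le\Pi$ and $\mathbb E\|S_\lambda\|^p\le2^\Pi$. Choose $\vartheta=2^{-\Pi}$ so that the last term of (2), evaluated at $S_\lambda$, has expectation at most $1$. Then
$$
m/\Pi\le\mathbb EN(G_1z_0)^p\le\Pi m,
$$
and Theorem 1 applies for every $K\ge\Pi$.

Round the matrices in the lists to polynomially many bits, keeping their last row $(0,\dots,0,1)$, so that each realization of $\hat Gz_0$ moves by at most $1/K$ in the norm $N$. Since $N(G_1z_0)\ge1$, the estimate of Theorem 1 at $z_0$ persists with $2/K$ in place of $1/K$.

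For $z=(x,1)$ and $z'=(x',1)$, the Assumptions give
$$
|\varphi_\gamma(x)|\le\Pi N(z)^p,\qquad|\varphi_\gamma(x)-\varphi_\gamma(x')|\le\Pi N(z-z')\big(N(z)+N(z')\big)^{p-1}.
$$
Let $\hat u$ be the expected payoff under the discrete scheme. Hölder's inequality yields $|\hat u-\bar u|\le\Pi m/K$.

Condition on the event that all $k$ compressions succeed, which we can arrange to have probability at least $1-2^{-r-2}$. By (3), $F_0(z_0)$ is within a factor $e$ of $\mathbb EN(\hat Gz_0)^p$. Hence $\tilde m:=F_0(z_0)$ satisfies $m/\Pi_0\le\tilde m\le\Pi_0m$ for a fixed $\Pi_0=L^C$.

Every $F_j$ is positive at vectors with last coordinate $1$, so every path has positive probability in the forward pass. The product in (4) is the likelihood ratio of the path. Therefore $\mathbb EY=\hat u$. Moreover,
$$
|Y|=\frac{|\varphi_\gamma(\hat S)|}{F_k(z_k)}\,F_0(z_0)\prod_{j=0}^{k-1}\frac{\tilde F_j(z_j)}{F_j(z_j)}\le\Pi m .
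$$
Take $K=\lceil\Pi/\varepsilon\rceil$ with $\Pi$ large. By Hoeffding's inequality, the average $\bar Y$ of $\lceil\Pi r/\varepsilon^2\rceil$ labels satisfies $|\bar Y-\bar u|\le\varepsilon m/(2\Pi_0^2)$, except with probability $2^{-r-2}$.

Polynomial precision suffices for evaluating $g$, since the likelihood ratio is at most $e\tilde m$. The rational transition probabilities can be sampled in polynomial time, up to a total variation error $2^{-r-2}$ for the whole run. Return $\tilde u=\bar Y-\varepsilon\tilde m/(2\Pi_0)$. ∎

**Proof of Theorem 5.** Standard moment estimates and the Assumptions show that $\bar u$ and $m$ are $\frac12$-Hölder continuous on $\mathcal Q$ with constant $2^{L^C}$. Choose a dyadic $\delta\ge2^{-(L/\varepsilon)^C}$ such that both vary by at most $\varepsilon/4$ within any cube of side $\delta$.

Let $J$ be the least power of two exceeding $2q$. For $0\le j<J$, consider the grid whose cells are indexed by $(\lfloor\lambda_a/\delta+j/J\rfloor)_{a\le q}$. Given a cell that meets $\mathcal Q$, choose a rational point of $\mathcal Q$ in its closure. Run Theorem 2 there with accuracy $\varepsilon/4$, and subtract $\varepsilon/4$. On success, the result lies in $[\bar u(\lambda)-\varepsilon m(\lambda),\bar u(\lambda)]$ for every $\lambda\in\mathcal Q$ in that cell.

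There are at most $2^{(L/\varepsilon)^C}$ cells. For a polynomially large $r$, a single random choice of the algorithm's coins therefore succeeds for all cells with probability at least $1-2^{-L}$. Fixing these coins gives a Boolean circuit of polynomial size. A ReLU network evaluates it exactly on binary inputs, using $a\wedge b=\max\{a+b-1,0\}$ and $\neg a=1-a$.

It remains to compute the cell indices, which we translate to be nonnegative. If $y\in[0,2^\nu)$ has fractional part less than $1-1/J$, the leading binary digit of $\lfloor y\rfloor$ is
$$
\min\big\{1,\max\{0,J(y-2^{\nu-1})+1\}\big\}.
$$
Subtracting its contribution and repeating gives all digits. For each coordinate of $\lambda$, the condition on the fractional part fails for exactly one shift $j$. Thus more than half of the $J$ grids give a correct output. A median of the $J$ outputs lies in the required interval, and a sorting network computes it with ReLU units. ∎

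### A.3 Basket Put Option

In this subsection we do not rescale time, so $Z_t=(S_t,1)=G_tz_0$. Let $\alpha=0.35$, $e=d^{-1/2}(1,\dots,1,0)$ and $\ell(z)=d^{-1/2}\sum_{j\le n}z_j$. Then $\ell(e)=1$ and
$$
A_iz=\alpha d\,\ell(z)\,e+E_iz,\qquad1\le i\le d .
$$
The last row of $E_i$ vanishes, and all other entries are independent and uniform on $[-1/4,1/4]$. In particular, $\ell(E_iz)=\langle e,E_iz\rangle$. For every parameter, $\|A_i\|\le d$ for $0\le i\le d$.

We write the generator of $Z$ as $\mathcal L=\mathcal D+\langle A_0z,\nabla\rangle$, where $\mathcal D$ is the second-order part. The orthogonal projection onto a subspace $U$ is denoted by $\pi_U$.

**Lemma A.2.** *There are $c_0,c_1,C_0>0$ such that, for large $d$, the following hold with probability at least $1-e^{-cd}$:*

- *(i) $\sum_i\langle y,E_iz\rangle^2\le C_0d\,\|y\|^2\|z\|^2$ for all $y,z$.*
- *(ii) $\sum_i\|E_iz\|^2\ge c_0d^2\|z\|^2$ for all $z$.*
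- *(iii) Some subspace $U\subseteq e^\perp$ of codimension at most $c_0d/(4C_0)$ in $\mathbb R^n$ satisfies $\sum_i\ell(A_iz)^2\ge c_1d\,\|\pi_Uz\|^2$ for all $z$.*

*Proof.* For (i), apply Hoeffding's inequality to $\sum_ih_i\langle y,E_iz\rangle$, and take a union bound over $1/6$-nets of the three unit spheres.

For the other parts we use [22]. An $n_1\times n_2$ matrix with i.i.d. centered subgaussian entries and $n_2\le(1-\epsilon)n_1$ has least singular value at least $c\sqrt{n_1}$, except with probability $2e^{-cn_1}$. Here $c$ depends only on $\epsilon$, the variance and a bound on the subgaussian norm. Stacking the $E_i$ gives (ii).

The matrix of $z\mapsto(\langle e,E_iz\rangle)_{i\le d}$ has i.i.d. entries with variance $1/48$ and bounded subgaussian norm. Apply the same result to its first $n_2=\lfloor(1-c_0/(8C_0))d\rfloor$ columns. It follows that at least $n_2$ of its singular values exceed $c\sqrt d$. The map $z\mapsto(\ell(A_iz))_{i\le d}$ differs from it by rank one, and so has at least $n_2-1$ such singular values. Let $U$ be the intersection of $e^\perp$ with the span of the corresponding right singular vectors. ∎

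**Proof of Theorem 3.** Fix $\gamma$ as in Lemma A.2, with $d$ large. Write $a=|\ell(z)|\le2\|z\|$ and $\omega^2=\sum_i\ell(A_iz)^2$. By (i),
$$
\sum_i\|E_iz\|^2\le Cd^2\|z\|^2,\qquad|\omega-\alpha d^{3/2}a|\le C\sqrt d\,\|z\|. \tag{11}
$$

*Part (a).* Put $y=z-\ell(z)e$, so that $\|z\|\le a+\|y\|$. Define
$$
W_1=(\|y\|^2+a^2/d)^{1/3},\qquad W_2=(a^2+\|y\|^2/d^2)^{1/3}.
$$
Both have the form $W=\|Qz\|^{2/3}$ with $Q$ linear and injective. For such functions,
$$
\mathcal DW=\frac13\|Qz\|^{-4/3}\sum_i\Big(\|QA_iz\|^2-\frac43\,\frac{\langle QA_iz,Qz\rangle^2}{\|Qz\|^2}\Big). \tag{12}
$$
For $W_1$, the sum is at most $Cd^2(\|y\|^2+a^2)$ by (11). Hence
$$
\mathcal DW_1\le Cd^2\|y\|^{2/3}+Cd^{8/3}a^{2/3}.
$$
For $W_2$ we have $Qz=(\ell(z),y/d)$ and $QA_iz=(\alpha d\,\ell(z),0)+r_i$, where $\sum_i\|r_i\|^2\le Cd(a^2+\|y\|^2)$. Fix a small $c'>0$ and distinguish two cases.

- If $\|y\|\le c'da$, the sum in (12) equals $\alpha^2d^3a^2(-\frac13+O(c')+O(1/d))$. Thus $\mathcal DW_2\le-cd^3a^{2/3}$.
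- Otherwise the sum is at most $Cd\|y\|^2$, and $\|Qz\|\ge\|y\|/d$. In this case also $d^3a^{2/3}\le Cd^{7/3}\|y\|^{2/3}$.

In both cases,
$$
\mathcal DW_2\le-cd^3a^{2/3}+Cd^{7/3}\|y\|^{2/3}.
$$
For both functions, $\|QA_0z\|\le Cd^2\|Qz\|$. Hence $W=W_1+C_1d^{-1/3}W_2$ satisfies $\mathcal LW\le Cd^2W$ if $C_1$ is large enough. It follows that $\mathbb E\|Z_t\|^{2/3}\le e^{Cd^2}$ for $t\le1$, and Markov's inequality proves (a).

*Part (b).* Put $b=\|\pi_Uz\|$ and $V_\beta=(b^2+\beta^2a^2)^{1/2}$. Suppose first that $(a,b)\ne(0,0)$, and write $\pi_Uz=b\,y_0$ with a unit vector $y_0\in U$. The Hessian of the Euclidean norm at a point is the projection orthogonal to that point, divided by its norm. Since $\pi_Ue=0$, this gives
$$
2V_\beta\,\mathcal DV_\beta=\sum_i\|\pi_{U\cap y_0^\perp}E_iz\|^2+\frac{\beta^2}{V_\beta^2}\sum_i\big(b\,\ell(A_iz)-\ell(z)\langle y_0,E_iz\rangle\big)^2 .
$$
By (i), (ii) and the codimension of $U$, the first sum is at least $\frac12c_0d^2\|z\|^2$. The second term is at least $\beta^2b^2\omega^2/(2V_\beta^2)-C_0d\|z\|^2$. Therefore
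$$
\mathcal DV_\beta\ge c\Big(\frac{d^2\|z\|^2}{V_\beta}+\frac{\beta^2b^2\omega^2}{V_\beta^3}\Big).
$$
Let $\beta$ run over the powers of two in $[\frac12d^{-1/2},d]$, and define
$$
V=\sum_\beta w_\beta V_\beta,\qquad w_\beta=d^{-3/4}+d^{-1/2}\beta^{-1}.
$$
Then $V\asymp b+d^{1/4}a$. The term with the smallest $\beta$ gives
$$
\mathcal DV\ge\frac{cd^2\|z\|^2}{b+a/\sqrt d}. \tag{13}
$$
For any real $\beta\in[d^{-1/2},d]$ with $\beta a\le b$, rounding $\beta$ down to a power of two gives
$$
\mathcal DV\ge cw_\beta\beta^2\omega^2/b. \tag{14}
$$

We claim that $\mathcal DV\ge cd^{17/8}V$. Recall from (iii) that $\omega^2\ge c_1db^2$.

If $a\ge\sqrt d\,b$, then (13) gives $\mathcal DV\ge cd^{5/2}a\ge cd^{9/4}V$. If $a\le b/d$, then (14) with $\beta=d$ gives $\mathcal DV\ge cd^{9/4}b\ge cd^{9/4}V$.

In the remaining range take $\beta=b/a$. Then $w_\beta\asymp d^{-3/4}V/b$, and (14) becomes
$$
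\mathcal DV\ge cd^{-3/4}V\omega^2/a^2. \tag{15}
$$
If $\|z\|\le c'da$ with $c'$ small, then $\omega^2\ge cd^3a^2$ by (11), and (15) gives $\mathcal DV\ge cd^{9/4}V$. Otherwise (13) and (15) give
$$
\mathcal DV\ge cd^4a^2/b\qquad\text{and}\qquad\mathcal DV\ge cd^{1/4}Vb^2/a^2 .
$$
For $a\ge d^{-1/4}b$, the first bound is at least $cd^{7/2}V$. For $a<d^{-1/4}b$ we have $V\asymp b$, and the geometric mean of the two bounds is at least $cd^{17/8}V$. This proves the claim.

By (13) we also have $\mathcal DV\ge cd^2\|z\|$, whereas the drift term is bounded by $Cd^{5/4}\|z\|$. Hence, for $t'\le t$,
$$
\mathbb EV(Z_t)-\mathbb EV(Z_{t'})\ge c\int_{t'}^t\big(d^{17/8}\,\mathbb EV(Z_u)+d^2\,\mathbb E\|Z_u\|\big)\,du. \tag{16}
$$
To justify this at points with $a=b=0$, apply Itô's formula to the convex functions $(\eta+V_\beta^2)^{1/2}$ and use Fatou's lemma as $\eta\downarrow0$. At such points $z\ne0$, their second-order terms tend to $+\infty$.

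Since $V(z_0)\ge c$, (16) gives $\mathbb EV(Z_t)\ge c\exp(cd^{17/8}t)$. Also, $\sum_i\|A_i\|^2\le Cd^3$ implies that $\mathbb E\|Z_t\|\le C\,\mathbb E\|Z_u\|$ for $t-d^{-3}\le u\le t$. So (16) yields $\mathbb E\|Z_t\|\le Cd\,\mathbb EV(Z_t)$ for $t\ge d^{-3}$.

We now pass from $V$ to the basket. Let $\delta=d^{-9}$. The variable $\ell(G_\delta z)$ differs in $L^1$ from $\ell(z)+\sum_i\ell(A_iz)B^i_\delta$ by at most $Cd^3\delta\|z\|$. Thus
$$
\mathbb E|\ell(G_\delta z)|\ge c(a+\sqrt\delta\,\omega)-Cd^3\delta\|z\|\ge c\sqrt\delta\,V(z)-Cd^3\delta\|z\|.
$$
Average this over $z=Z_{t-\delta}$. For $t\ge1/d$ we obtain
$$
\mathbb E|\ell(Z_t)|\ge cd^{-9/2}\,\mathbb EV(Z_{t-\delta})\ge\exp(cd^{17/8}t).
$$
The basket equals $PS_\lambda=(\sqrt d\,\ell(Z_t)-1)/d$. For every parameter, $\mathbb EZ_t=e^{tA_0}z_0$ gives $|\mathbb EPS_\lambda|\le11e^{dt}$. The payoff dominates the negative part of the basket, so
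$$
2\bar u(\lambda)\ge\mathbb E|PS_\lambda|-11e^{dt}\qquad\text{for all }\lambda\in\mathcal Q. \tag{17}
$$
This proves (b).

*Part (c).* By (17), $m\le1+2\bar u+11e^{dt}$. If $t\le1/d$, the last term is less than $30$. Otherwise it is at most $11\bar u$ by (b). ∎

**Proof of Theorem 4.** Put $b=e^{C_*d^2}$. By Theorem 3(a), all $s$ labels are at most $b$ with probability $1-o(1)$. By Theorem 3(b), applied for $t\ge d^{-1/16}$, we have $\bar u\ge\exp(c_*d^{33/16})$ on a subset of $\mathcal Q$ of probability $1-o(1)$.

(a) With probability $1-o(1)$, the samples for the two initial conditions coincide. The solution $\bar u'$ for the capped payoff lies in $[0,b]$. For every real $y$ and $\bar u\ge\bar u'$,
$$
\min\Big\{1,\frac{|y-\bar u|}{1+\bar u}\Big\}+\min\Big\{1,\frac{|y-\bar u'|}{1+\bar u'}\Big\}\ge\frac{\bar u-\bar u'}{1+\bar u}.
$$
The two expected errors therefore sum to at least $1-o(1)$.

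(b) If all labels are at most $b$, comparison with the zero network shows that $|\hat\Phi|\le2\sqrt s\,b$ at every training input. The sets $\{\Phi>2\sqrt s\,b\}$, $\Phi\in\mathcal H$, have VC dimension at most a constant times the square of the number of parameters [10], which is $o(s)$. By uniform convergence, $\hat\Phi\le2\sqrt s\,b$ on a subset of $\mathcal Q$ of probability $1-o(1)$. This bound is negligible compared with $\exp(c_*d^{33/16})$. ∎

**Proof of Theorem 6.** Let $\eta=c\varepsilon$ with $c$ small. We first show that $m\le\eta^{-C}(1+\bar u)$ outside a set of probability $\eta$. If $d$ is large and $e^{-c_*d}\le\eta$, this follows from Theorem 3(c). Otherwise $e^d\le\eta^{-C}$, and (17) gives $m\le12e^d(1+\bar u)$ everywhere.

(a) The Assumptions hold with $L=Cd^3$. Apply Theorem 5 with accuracy $\eta^{C+1}$, and let $\Phi$ be the positive part of the resulting network. Then $0\le\Phi\le\bar u$, so the relative error is at most $1$ everywhere. It is at most $\eta$ outside a set of probability $\eta$. Hence $\operatorname{err}(\Phi)\le2\eta$. Choose a fully connected architecture of polynomial size that contains $\Phi$.

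(b) Round $\Lambda_i$ to polynomially many bits. Apply Theorem 2 with accuracy $\eta^{C+1}$ and $2^{-r}\le\eta$, and let $Y_i$ be the positive part of the result. Then $|Y_i-\bar u(\Lambda_i)|\le2\eta(1+\bar u(\Lambda_i))$, except with probability $2\eta$.

The loss of a prediction $y$ equals $\min\{1,|\frac{1+y}{1+Y_i}-1|\}$. It changes by $O(\eta)$ when $1+Y_i$ is multiplied by $1+O(\eta)$. Thus, for every function, the expected loss differs from $\operatorname{err}_1$ by $O(\eta)$.

The loss is bounded by $1$ and is $1$-Lipschitz in $y$. The map from network parameters to functions on $\mathcal Q$ is $2^{(d/\varepsilon)^C}$-Lipschitz. So $\mathcal H$ has a uniform $\eta$-net of cardinality $2^{(d/\varepsilon)^C}$. As in [3, 4], Hoeffding's inequality on this net shows that empirical and expected losses differ by $O(\eta)$ throughout $\mathcal H$, with probability at least $1-\rho$. Comparing $\hat\Phi$ with the network from (a) gives $\operatorname{err}_1(\hat\Phi)=O(\eta)$, which is at most $\varepsilon$ for small $c$. ∎

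### A.4 Hardness

**Proof of Theorem 7.** Take a graph with $k\ge2$ vertices, adjacency matrix $\mathsf A$ and independence number $\iota$. Let $j\le k$ be a positive integer, and define
$$
h(\xi)=j\sum_{a,b=1}^k(I+\mathsf A)_{ab}\,\xi_a^2\xi_b^2-\|\xi\|^4=\sum_\nu h_\nu\xi^\nu .
$$
By the Motzkin–Straus theorem [19], the minimum of $h$ on the unit sphere is $j/\iota-1$. If $\iota\le j$, then $h\ge0$. If $\iota>j$, then $h\le-1/(2k)$ on a ball of radius $k^{-C}$ around some unit vector. In that case $\mathbb E\max\{-h(B_1),0\}\ge e^{-Ck^2}$.

For an integer $\varrho$ and multi-indices $|\nu|\le4$, the processes $X_\nu=e^{\varrho t}B_t^\nu$ solve the linear system
$$
dX_\nu=\Big(\varrho X_\nu+\sum_a\binom{\nu_a}2X_{\nu-2e_a}\Big)dt+\sum_a\nu_aX_{\nu-e_a}\,dB^a .
$$
Add the coordinate $\sum_\nu(h_\nu-1)X_\nu$. All coordinates then sum to $e^{\varrho t}h(B_t)$, and their initial values lie in $\{-1,0,1\}$.

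Take $\varrho=Ck^2$ with $C$ a large integer. Pad the system with zero coordinates to a dimension $d=k^{O(1)}$ that exceeds all coefficients in absolute value. For strike $0$ and $t=1$,
$$
\bar u=d^{-1}e^\varrho\,\mathbb E\max\{-h(B_1),0\}.
$$
This is $0$ if $\iota\le j$ and at least $10$ otherwise. The network output is at most $1/2$ in the first case and at least $9/2$ in the second.

Rounding the network parameters to polynomially many bits preserves this distinction. The result is a family of Boolean circuits of polynomial size for the independent set problem. ∎
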